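# Wrong Model, Short Proof: Regret Bounds for Robust Misspecified Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee and Gopalan [2026] showed that standard bandit algorithms can have sublinear regret under a badly misspecified linear model, provided the instance is interior to a *robust region*. We give a shorter proof of their main theorem on ε-greedy. It tracks one exponential per arm and sign, and its only concentration tool is Markov's inequality. It recovers their finite-time bound with all its constants, applies to any exploration schedule, and finds the exact leading constant of the regret, correcting the printed one. We also give a self-contained proof for their companion theorem on LinUCB. There the noise of the initial forced rounds, which the original argument overlooks, costs us either a factor of two in the squared confidence radius or an additive constant in the regret.

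## 1 INTRODUCTION

A bandit algorithm that fits the wrong reward model can suffer linear regret [Ghosh et al., 2017]. Yet a wrong fit may still rank the best arm first. Banerjee and Gopalan [2026], henceforth BG, call an instance robust if every weighted least-squares fit does so. Their main result is that ε-greedy (their Theorem 3.3) and LinUCB (their Theorem 3.8) have sublinear regret on interior robust instances.

For ε-greedy, the work lies in bounding the error of an empirical mean whose sample size depends on the data. The established method controls the sample size with one concentration inequality and the mean with another. Must these be two separate tasks? We show that one conditional expectation does both.

**Contribution and Organization of the Paper.** Section 2 fixes the setting and Section 3 states the results. Theorem 3.1 contains BG's finite-time bound for ε-greedy and replaces their asymptotic inequality by the exact limit. Theorem 3.4 treats LinUCB, and the remarks after it say where it differs from the printed statement. Section 4 carries the ε-greedy argument to nonlinear and contextual models, and Section 5 discusses limitations. Appendices A and B contain complete proofs, which use no lemma of BG.

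**Related Work.** Two lines of analysis are relevant. The *first* starts with the ε-greedy bound of Auer et al. [2002, Theorem 3], whose proof is followed by Pacchiano et al. [2020] and by BG. It decomposes over the number of pulls, splits the sum at a threshold, and sums sub-Gaussian tails above it. Below the threshold it applies Bernstein's inequality to the exploratory pulls. Textbook treatments also handle counts and means separately [Foster and Rakhlin, 2023].

The closest tool to ours is Lemma 4.3 of Combes and Proutiere [2014], whose proof uses the same exponential process. That lemma avoids the sum over counts, but needs a lower bound on the count as input. We instead average over the choice of arm inside the one-step estimate, as in the usual Chernoff bound for Bernoulli variables. The threshold and the second inequality then disappear. We know of no earlier analysis of ε-greedy along these lines.

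The *second* line is the analysis of optimistic algorithms by Abbasi-Yadkori et al. [2011]. Our LinUCB proof uses their self-normalized inequality, which we reprove by the method of mixtures [Robbins and Siegmund, 1970, de la Peña et al., 2004]. Comparing the estimate with its noiseless counterpart is BG's idea. Counting wide rounds by a determinant, in place of summing widths, is the elliptical potential count [Lattimore and Szepesvári, 2020, Exercise 19.3; Gales et al., 2022]. Ben Yahmed et al. [2026] analyze LinUCB with an undersized radius, but their curvature assumption excludes finite arm sets.

**Illustrative Example.** Take three arms with scalar features $(1,0,0)$ and means $(1,0,0)$. The fitted parameter is the empirical mean of arm 1. The greedy choice is therefore correct whenever every empirical mean has error less than $1/2$, and the instance is interior robust. Exploration at rate $1/\sqrt t$ costs $2/(3\sqrt t)$ in round $t$, hence about $\frac43\sqrt T$ in total. The largest gap is $\Delta_{\max}=1$. So the asymptotic bound $\Delta_{\max}\sqrt T$ printed in BG's Theorem 3.3 is false in general: it omits the factor 2 in $\sum_{t\le T}t^{-1/2}\sim2\sqrt T$.

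## 2 ROBUST INSTANCES

**Problem Setting and Notation.** There are $K>d\ge1$ arms. Their features $\varphi_i\in\mathbb R^d$ are the rows of a matrix $\Phi$ of rank $d$. The mean vector $\mu\in\mathbb R^K$ need not lie in the range of $\Phi$. We write $k$ for the optimal arm, $\Delta_i=\mu_k-\mu_i$, and $\Delta_{\max}=\max_i\Delta_i$. In round $t$ the learner plays $A_t$ and sees $y_t=\mu_{A_t}+\eta_t$. Let $\mathcal F_t$ be the history through round $t$.

**Assumption 2.1** (*Sub-Gaussian Noise*). For some $R>0$ and all $t\ge1$, $\lambda\in\mathbb R$,
$$\mathbb E[e^{\lambda\eta_t}\mid\mathcal F_{t-1},A_t]\le e^{\lambda^2R^2/2}.$$

**Robust Instances.** Call a nonnegative diagonal matrix $\Lambda$ *admissible* if $\Phi^\top\Lambda\Phi$ is invertible. The weighted least-squares fit of $\nu\in\mathbb R^K$ is then
$$P^\Lambda(\nu)=(\Phi^\top\Lambda\Phi)^{-1}\Phi^\top\Lambda\nu .$$
It is unchanged by rescaling $\Lambda$. Put $\mathcal G_k=\{\nu:\nu_k>\nu_i\text{ for all }i\ne k\}$.

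**Definition 2.2** (*Interior Robust Instance*, BG). The robust region is
$$\mathcal R_k=\{\nu\in\mathcal G_k:\ \Phi P^\Lambda(\nu)\in\mathcal G_k\text{ for every admissible }\Lambda\}.$$
The instance $\mu$ is *interior robust with width* $\delta>0$ if $\|\nu-\mu\|_\infty<\delta$ implies $\nu\in\mathcal R_k$.

BG call $\delta$ the side length of this box. Their proof and their earlier arXiv version use it as the half-side, as we do.

Let $\Lambda_t$ be the diagonal matrix of pull counts after $t$ rounds, and let $\widehat\theta_t$ be the least-squares estimate. Once every arm has been played, $\widehat\theta_t=P^{\Lambda_t}(\widehat\mu_t)$, where $\widehat\mu_t$ is the vector of empirical means.

## 3 INSTANCE DEPENDENT REGRET BOUNDS

**ε-Greedy Algorithm.** The greedy arm $g_t$ maximizes $\varphi_i^\top\widehat\theta_{t-1}$. It may be chosen arbitrarily while the design is singular. Using fresh randomness, the learner plays a uniform arm with probability $\varepsilon_t$, and plays $g_t$ otherwise.

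**Theorem 3.1.** *Let $\mu$ be interior robust with width $\delta$, let Assumption 2.1 hold with $R=1/2$, and put $c=1-e^{-2\delta^2}$. For every deterministic schedule $(\varepsilon_t)$ and every $t\ge1$,*
$$\mathbb P(g_t\ne k)\le 2K\exp\Big(-\frac cK\sum_{s<t}\varepsilon_s\Big).\tag{1}$$
*In particular, let $\varepsilon_t=1/\sqrt t$. Then for $i\ne k$ and $t\ge(K+1)^2-1$,*
$$\mathbb P(A_t=i)\le\frac1{K\sqrt t}+(\sqrt{t+1}-1)\,e^{-\frac{\sqrt{t+1}-1}{5K}}+\frac K{\delta^2}\,e^{-\frac{2\delta^2(\sqrt{t+1}-1)}K},\tag{2}$$
*and*
$$\lim_{T\to\infty}\frac1{\sqrt T}\sum_{t=1}^T\mathbb E\,\Delta_{A_t}=\frac2K\sum_{i=1}^K\Delta_i<2\Delta_{\max}.\tag{3}$$

Inequality (2) is exactly the finite-time bound in BG's Theorem 3.3. By (3), their asymptotic inequality holds if and only if the average gap is at most $\Delta_{\max}/2$.

The proof, in Appendix A.1, uses an exponential that is at least 1 whenever an arm is unplayed or badly estimated. Each pull of that arm shrinks its conditional mean by the factor $1-c$. Each round supplies such a pull with probability at least $\varepsilon_t/K$.

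**LinUCB Algorithm.** Write $V_t=\sum_{s\le t}\varphi_{A_s}\varphi_{A_s}^\top$ and $\|x\|_A^2=x^\top Ax$. For a failure probability $\alpha\in(0,1)$, put
$$\ell=\log(1/\alpha),\qquad L_t=\log(1+t/d),\qquad\beta_t=R^2(dL_t+2\ell).$$
This $\beta_t$ is BG's squared radius. The relevant gap is measured between fitted values.

**Lemma 3.2.** *If $\mu$ is interior robust, then*
$$\Delta_{\rm rob}:=\inf_{\Lambda\ \text{admissible}}\ \min_{i\ne k}\ (\varphi_k-\varphi_i)^\top P^\Lambda(\mu)>0.$$

**Assumption 3.3** (*Features and Forced Exploration*). All $\|\varphi_i\|_2\le1$. The first $2d$ arms are fixed in advance and give $V_{2d}\succeq I$.

For $t\ge2d$, LinUCB chooses $A_{t+1}$ to maximize the index
$$\varphi_i^\top\widehat\theta_t+\sqrt{\kappa\beta_t}\,\|\varphi_i\|_{V_t^{-1}}.$$
BG take $\kappa=1$. Let $M_T$ count the suboptimal plays in rounds $2d+1,\dots,T$.

**Theorem 3.4.** *Let $\mu$ be interior robust, and let Assumptions 2.1 and 3.3 hold. Consider any one of the following cases:*

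- *(i) $\kappa=2$ and $T_0=0$;*
- *(ii) $\kappa=1$, the forced rewards are noiseless, and $T_0=0$;*
- *(iii) $\kappa=1$, and $T_0$ is a sufficiently large constant depending only on $d$, $\alpha$ and $R/\Delta_{\rm rob}$.*

*With probability at least $1-\alpha$, for all $T\ge2d$,*
$$M_T\le T_0+\frac{6\kappa\beta_T\,dL_T}{\Delta_{\rm rob}^2},\tag{4}$$
$$\sum_{t=2d+1}^T\Delta_{A_t}\le\Delta_{\max}T_0+\frac{2\sqrt{2\kappa}\,R\,\Delta_{\max}\,d\sqrt T}{\Delta_{\rm rob}}\sqrt{L_T(L_T+\ell)}.\tag{5}$$

For $\kappa=1$ and $T_0=0$, the right side of (5) is that of BG's Theorem 3.8. In case (iii), which is their unmodified algorithm, (4) gives $O(\log^2T)$ regret. It therefore gives their printed inequality, forced rounds included, for all $T$ beyond a deterministic threshold.

There are two reasons for departing from their statement at small $T$.

First, the forced rounds must be charged separately, at a cost of at most $2d\Delta_{\max}$. For $d\ge2$ they include a suboptimal arm, whereas the printed bound tends to zero with $R$.

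Second, BG's proof asserts that $\|\widehat\theta_t-P^{\Lambda_t}(\mu)\|_{V_t}^2\le\beta_t$ with probability at least $1-\alpha$. With $N(0,R^2)$ noise and $t=2d$, the left side has law $R^2\chi_d^2$. As $\alpha\to0$, it exceeds $\beta_{2d}$ with probability of order $\alpha\,\ell^{d/2-1}$. The assertion thus fails for $d\ge3$. The three cases are three ways to repair this step.

## 4 EXTENDING THE ARGUMENT

**Nonlinear Models.** The proof of (1) uses only one property of the model: the greedy arm is optimal when all empirical means are within $\delta$ of the truth. For any function class, least squares on the observations is weighted least squares on the empirical means. Theorem 3.1 therefore holds unchanged for BG's nonlinear interior robust instances. This gives their Theorem 5.6 with the corrected constant.

**Contextual Bandits.** Suppose contexts are drawn independently from a finite set with probabilities $p_x>0$, and each has $K$ arms. Apply the same proof to context–arm pairs. The pair $(x,j)$ is observed with conditional probability at least $p_x\varepsilon_t/K$. On an interior robust contextual instance, the probability that the greedy policy of round $t$ errs in some context is thus at most
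$$2K\sum_x\exp\Big(-\frac{c\,p_x}K\sum_{s<t}\varepsilon_s\Big).$$
For $\varepsilon_t=1/\sqrt t$ this is summable in $t$, so the regret is $O(\sqrt T)$.

## 5 DISCUSSION AND LIMITATIONS

For ε-greedy with $\varepsilon_t=1/\sqrt t$, the proof shows that the expected regret on an interior robust instance is the cost of exploration plus a bounded term. It never needs a bound on the number of pulls of an arm.

For LinUCB the simplification is more modest and uses known tools. One determinant count yields both the polylogarithmic and the square-root bound, without summing regret in the model space. Here we fall short of the printed statement in one respect. With noisy forced rounds and $\kappa=1$, we do not prove (5) with $T_0=0$, and our $T_0$ may be very large. We do not know whether it can be removed.

## A Proofs of the Theorems

### A.1 ε-Greedy Algorithm: Proof

*Proof of (1).* For an arm $j$ and a sign $\sigma=\pm1$, let
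$$Z_t=\exp\Big(4\delta\sum_{s\le t:\,A_s=j}(\sigma\eta_s-\delta)\Big),\qquad Z_0=1.$$
A pull of $j$ multiplies $Z$ by a factor of conditional mean at most $e^{(4\delta)^2/8-4\delta^2}=1-c$. Other pulls leave $Z$ unchanged. Hence
$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\big(1-c\,\mathbb P(A_t=j\mid\mathcal F_{t-1})\big)Z_{t-1}\le e^{-c\varepsilon_t/K}Z_{t-1}.$$
Markov's inequality gives $\mathbb P(Z_{t-1}\ge1)\le\exp(-\frac cK\sum_{s<t}\varepsilon_s)$.

Suppose $Z_{t-1}<1$ for all $2K$ pairs $(j,\sigma)$. Then every arm has been played, since an empty sum gives $Z_{t-1}=1$, and $\|\widehat\mu_{t-1}-\mu\|_\infty<\delta$. So $\widehat\mu_{t-1}\in\mathcal R_k$ and $g_t=k$. A union bound proves (1). ∎

The other two claims follow by arithmetic from (1) and the identity
$$\mathbb P(A_t=i)=\varepsilon_t/K+(1-\varepsilon_t)\,\mathbb P(g_t=i).\tag{6}$$

*Proof of (3).* Since $\sum_{s<t}s^{-1/2}\sim2\sqrt t$, the right side of (1) is summable. By (6), the expected regret is $\big(\frac1K\sum_i\Delta_i\big)\sum_{t\le T}t^{-1/2}+O(1)$. ∎

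*Proof of (2).* Put $u=(\sqrt{t+1}-1)/K$. In the stated range, $u\ge1$ and $t\ge8$. We have
$$\sum_{s<t}s^{-1/2}\ge2(\sqrt{t+1}-1),$$
because at $t=8$ this reads $4.01\ldots\ge4$, and the left side has the larger increments. So (1) gives $\mathbb P(g_t\ne k)\le2Ke^{-2cu}$.

- If $\delta^2\le1/2$, then $c\ge\delta^2$ and $2\le1/\delta^2$, so $2Ke^{-2cu}\le(K/\delta^2)e^{-2\delta^2u}$.
- If $\delta^2>1/2$, then $c\ge1/2$. Since $2\le e^{4/5}$, we get $2Ke^{-2cu}\le2Ke^{-u}\le Ku\,e^{-u/5}$.

These are the third and second terms of (2), respectively. Now apply (6). ∎

### A.2 LinUCB Algorithm: Proof

*Proof of Lemma 3.2.* Scale any one fit of $\mu$ by a small positive number to obtain $\theta_0$ with $\Phi\theta_0\in\mathcal G_k$ and $\|\Phi\theta_0\|_\infty<\delta$. Then $\mu-\Phi\theta_0\in\mathcal R_k$, and its fit under $\Lambda$ is $P^\Lambda(\mu)-\theta_0$. Thus, for all admissible $\Lambda$ and all $i\ne k$,
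$$(\varphi_k-\varphi_i)^\top P^\Lambda(\mu)>(\varphi_k-\varphi_i)^\top\theta_0>0 .$$
The middle term does not depend on $\Lambda$. ∎

*Proof of Theorem 3.4.* Let $S_t=\sum_{s\le t}\eta_s\varphi_{A_s}$. For $t\ge2d$, put $Q_t=\|S_t\|^2_{V_t^{-1}}$ and $\theta_t^\star=P^{\Lambda_t}(\mu)$. Since $\widehat\theta_t-\theta_t^\star=V_t^{-1}S_t$, Cauchy–Schwarz gives
$$|\varphi_i^\top(\widehat\theta_t-\theta_t^\star)|\le\sqrt{Q_t}\,\|\varphi_i\|_{V_t^{-1}}.\tag{7}$$
Also $\operatorname{tr}V_t\le t$, so $\log\det(I+V_t)\le dL_t$ by the AM–GM inequality.

**Counting mistakes.** Call $t\ge2d$ *good* if $Q_t\le\kappa\beta_t$. Let $m$ count the good $t<T$ with $A_{t+1}\ne k$. At such a time, put $w=\|\varphi_{A_{t+1}}\|_{V_t^{-1}}\le1$. Comparing the indices of $k$ and $A_{t+1}$ and using (7), we get
$$\varphi_k^\top\theta_t^\star\le\varphi_{A_{t+1}}^\top\theta_t^\star+2\sqrt{\kappa\beta_t}\,w.$$
Hence $w^2\ge\gamma:=\Delta_{\rm rob}^2/(4\kappa\beta_T)$, and this play multiplies $\det V_t$ by $1+w^2\ge2^{w^2}\ge2^\gamma$. The determinant never decreases, is at least 1 at time $2d$, and is at most $e^{dL_T}$ at time $T$. Therefore
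$$m\le\frac{dL_T}{\gamma\log2}\le\frac{6\kappa\beta_T\,dL_T}{\Delta_{\rm rob}^2}.\tag{8}$$
To obtain (4), it remains to show that with probability at least $1-\alpha$ we have $M_T\le T_0+m$ for all $T$.

**Case (i).** Apply Lemma B.1 with $a=1$. Since $I+V_t\preceq2V_t$, every $t\ge2d$ is good.

**Case (ii).** Here $S_{2d}=0$. Apply Lemma B.1 with $a=1$ to the rounds after $2d$. Since $I+(V_t-V_{2d})\preceq V_t$, every $t\ge2d$ is good.

**Case (iii).** Rescale the rewards so that $R=1$. The implied constants below are deterministic and depend only on $d,\alpha,\Delta_{\rm rob}$. Lemma B.1 with $a=1/d$, together with $V_t\succeq I$, gives
$$Q_t\le(1+1/d)\big(\log\det(I+dV_t)+2\ell\big)=O(\log t).\tag{9}$$
Suppose $A_{t+1}\ne k$, and let $\lambda=\lambda_{\min}(V_t)$. By (7), the index of each arm $i$ is within $(\sqrt{Q_t}+\sqrt{\beta_t})/\sqrt\lambda$ of $\varphi_i^\top\theta_t^\star$. A mistake requires this quantity to be at least $\Delta_{\rm rob}/2$, so $\lambda=O(\log t)$. Substituting $\det(I+dV_t)\le(1+d\lambda)(1+dt)^{d-1}$ into (9) yields
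$$Q_t\le(d-1/d)\log t+O(\log\log t).$$
Since $\beta_t=d\log t+O(1)$, there is a deterministic $T_0$ such that every $t\ge T_0$ with $A_{t+1}\ne k$ is good. This completes the proof of (4).

**The square-root form.** Since $m\le\sqrt{Tm}$, inequality (5) follows from
$$m\le8\kappa R^2d^2L_T(L_T+\ell)/\Delta_{\rm rob}^2.\tag{10}$$
For $d\ge2$ this follows from (8), as $\beta_T\le R^2d(L_T+\ell)$.

For $d=1$, (8) gives (10) with 12 in place of 8. To reach 8, it suffices to show $\gamma m\le L_T$, because $\beta_T\le2R^2(L_T+\ell)$. Assume $m\ge1$. At the last counted time, $(1+\gamma)^{m-1}\le V_t\le1/\gamma$, so Bernoulli's inequality gives $\gamma+(m-1)\gamma^2\le1$. Using $\gamma\le\log(1+\gamma)+\gamma^2$, we obtain
$$\gamma m\le(m-1)\log(1+\gamma)+\gamma+(m-1)\gamma^2\le\log(e/\gamma).$$
Thus $\gamma m\,e^{\gamma m}\le em\le(m+3)\log(m+3)$, where the last step uses $z\log z\ge ez-e^{e-1}\ge e(z-3)$. Finally $m\le T-2$, so $\gamma m\le\log(m+3)\le L_T$. ∎

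## B Technical Lemma

This lemma is used only for LinUCB.

**Lemma B.1** (Abbasi-Yadkori et al., 2011). *Under Assumption 2.1, fix $a>0$. With probability at least $1-\alpha$, for all $t\ge0$,*
$$\|S_t\|^2_{(aI+V_t)^{-1}}\le R^2\big(\log\det(I+V_t/a)+2\ell\big).$$

*Proof.* For each $v\in\mathbb R^d$, Assumption 2.1 makes $\exp(v^\top S_t/R-v^\top V_tv/2)$ a nonnegative supermartingale starting at 1. The same holds for its average over $v\sim N(0,I/a)$. Completing the square shows that this average equals
$$\det(I+V_t/a)^{-1/2}\exp\Big(\frac{\|S_t\|^2_{(aI+V_t)^{-1}}}{2R^2}\Big).$$
A nonnegative supermartingale starting at 1 ever exceeds $1/\alpha$ with probability at most $\alpha$ [Ville, 1939]. Taking logarithms gives the claim. ∎
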